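# The Price of Conditionally Mean-zero Noise for Differential Privacy of Linear Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Huang, Mitra and Dullerud protect the initial state of a linear feedback system with output noise that is required to have mean zero given the past. Their entropy-minimizing mechanism does not meet this requirement. We determine what the requirement costs, for pure $\epsilon$-differential privacy in the $\ell_1$-norm and prescribed bounds on the unconditional noise covariances. Let $\mu^2<\infty$ be the largest diagonal entry of the observability Gramian weighted by the inverses of these bounds. Then $\epsilon^2\ge2\mu^2$ is necessary, and a time-inverted Lévy process attains equality when every term of the Gramian is diagonal. For every $n$-dimensional system and every horizon, an explicit mechanism attains $\epsilon^2=(2+o(1))\mu^2\ln n$ as $n\to\infty$. This is sharp, including the constant, on a family of systems for which merely uncorrelated noise attains $(2+o(1))\mu^2$. In the worst case, conditionally mean-zero noise therefore needs $(1+o(1))\ln n$ times the covariance of uncorrelated noise.

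## I. INTRODUCTION

Differential privacy limits how strongly the law of a randomized output may depend on the data [2]. In its metric form [3], a mechanism $\mathcal M$ with input in $\mathbb R^n$ must satisfy

$$\mathbb P[\mathcal M(x)\in O]\le e^{\epsilon\|x-x'\|_1}\,\mathbb P[\mathcal M(x')\in O].\tag{1}$$

Wang, Huang, Mitra and Dullerud [1] apply this notion to the initial state of a feedback system with state matrix $A$. They allow the output noise $\nu(t)$ to be dependent across time, but require it to have mean zero given the initial state and the earlier noise [1, eq. (45)]. The noise is thus a martingale difference sequence. This is the usual hypothesis in stochastic control, since it keeps each measurement unbiased whatever the controller has done before.

The mechanism of [1, Theorem 15], however, is $\nu(t)=A\nu(t-1)$, which violates the requirement unless $A=0$. This raises the question of how much noise is needed when the requirement is enforced.

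The standard martingale mechanisms deteriorate with the horizon $T$. Independent Laplace noise [4], [5] adds the privacy losses of all measurements. The Euclidean $K$-norm mechanism [6], applied to the whole record, has a variance factor $nT+1$. Gaussian noise is governed by an observability Gramian [7], [8], but gives only $(\epsilon,\delta)$-privacy. Noise generated along the system's own trajectories [1], [9], [10] avoids the accumulation of losses, but is predictable from its past.

In this work, we show that martingale noise can give pure privacy at the scale of the Gramian, and we find the sharp worst-case factor lost. Our first mechanism runs a process with independent increments backwards, as is done in gradual release [11], [12]. Our second adds a rare component to Gaussian noise. Mixing and smoothing have been used before to obtain pure privacy [13], [14]; here the added component must also be a martingale difference sequence. The matching lower bound ends with a packing argument in the style of [6]. We know of no earlier result that separates martingale noise from uncorrelated noise under (1).

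Section II collects the preliminaries. Section III states the problem and solves its simplest part, a lower bound for uncorrelated noise. Section IV gives the exact answer for decoupled systems. Section V treats general systems and proves that the worst-case price is $(1+o(1))\ln n$. Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_i$ for the standard basis and $D^+$ for the pseudoinverse of $D$. The positive semidefinite order is $\preceq$. The letter $C$ denotes absolute constants.

### B. Laplace Distribution

The density $\frac\epsilon2e^{-\epsilon|v|}$ has variance $2/\epsilon^2$ and is infinitely divisible. It is the law at time $1$ of the Lévy process $L$ with

$$\mathbb E e^{\mathrm i\lambda L(s)}=(1+\lambda^2/\epsilon^2)^{-s}.\tag{2}$$

We use the classical identity [16]

$$\mathbb E\big[L(s)/s\mid L(u),\,u\ge r\big]=L(r)/r,\qquad 0<s\le r.\tag{3}$$

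It follows from exchangeability of increments when $s/r$ is rational, and from $L^2$-continuity in general.

### C. Differential Privacy

**Definition 1:** A mechanism is $\epsilon$-*private* if (1) holds for all $x,x'\in\mathbb R^n$ and all measurable $O$.

Adding independent copies of $L(1)$ to the coordinates of $x$ is $\epsilon$-private. Processing the output with independent randomness preserves privacy. An infinite output sequence is $\epsilon$-private if and only if each finite prefix is.

### D. Probability Bounds

Freedman's inequality [17] concerns a martingale started at $0$ whose increments are bounded by $b$. The probability that it reaches $u$ while the sum of its conditional variances is at most $v$ does not exceed $\exp(-u^2/(2v+2bu))$.

By [18, Theorem 4.6.1], a $p\times q$ matrix $\Xi$ of independent uniform signs satisfies, with probability at least $1-2e^{-r^2}$,

$$\big||\Xi v|-\sqrt p\,\big|\le C(\sqrt q+r)\quad\text{for all unit vectors }v.\tag{4}$$

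## III. DIFFERENTIAL PRIVACY OF FEEDBACK SYSTEMS WITH MARTINGALE NOISE

The system of [1] is

$$x(t+1)=Ax(t)+Bz(t),\qquad z(t)=x(t)+\nu(t),\qquad 0\le t<T,$$

where $T$ may be infinite. The secret is $x=x(0)\in\mathbb R^n$, and the adversary sees every $z(t)$. The law of the noise may depend on $x$. We fix positive definite matrices $R_t$, called the *budget*.

**Definition 2:** A mechanism is *within budget* if $\mathbb E[\nu(t)\nu(t)^\top]\preceq R_t$. It is *white* if the $\nu(t)$ have mean zero and are uncorrelated across time. It is a *martingale mechanism* if

$$\mathbb E[\nu(t)\mid\nu(0),\dots,\nu(t-1)]=0 .$$

Each condition is required for all $t$ and all initial states.

**Problem 1:** Find the infimum $\epsilon_{\rm m}$ of those $\epsilon$ for which an $\epsilon$-private martingale mechanism within budget exists. Compare it with the corresponding infimum $\epsilon_{\rm w}$ for white mechanisms.

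Clearly $\epsilon_{\rm w}\le\epsilon_{\rm m}$. Multiplying the budget by $\lambda^2$ divides both numbers by $\lambda$. Hence $(\epsilon_{\rm m}/\epsilon_{\rm w})^2$ is the factor in covariance that the martingale condition costs at a given privacy level.

As in [1], the feedback is removed by an invertible causal change of outputs:

$$y(t)=R_t^{-1/2}\Big(z(t)-\sum_{r<t}A^{t-r-1}Bz(r)\Big)=H_tx+N(t),$$

where $H_t=R_t^{-1/2}A^t$ and $N(t)=R_t^{-1/2}\nu(t)$. Stacking over time gives $y=Hx+N$. Let $a_i$ be the $i$-th column of $H$, with blocks $a_i(t)=H_te_i$. Define

$$D_t=H_t^\top H_t,\qquad J_t=\sum_{r\le t}D_r,\qquad J=\sum_{t<T}D_t,\qquad \mu^2=\max_iJ_{ii}.$$

We assume $\mu<\infty$; the proof of Theorem 4 shows that otherwise no private white mechanism within budget exists. Every $J_t$ is invertible, because $D_0=R_0^{-1}$.

The first lemma is the standard averaging argument for location problems.

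**Lemma 3:** Let $T<\infty$, and suppose that an $\epsilon$-private white mechanism within budget exists. Then there is a random vector $N$, whose law does not depend on $x$, such that $\mathbb ENN^\top\preceq I$ and

$$\mathbb Eg(N+Hh)\le e^{\epsilon\|h\|_1}\mathbb Eg(N)\tag{5}$$

for all $h\in\mathbb R^n$ and measurable $g\ge0$. For a martingale mechanism, $N$ can be taken to be a martingale difference sequence.

Moreover, put $V=J^{-1}H^\top N$ and $U=N-HV$. Given $U$, the vector $V$ has a density $q(v\mid U)$ whose logarithm is $\epsilon$-Lipschitz for $\|\cdot\|_1$.

**Proof:** Draw $x$ from the density proportional to $e^{-\eta\|x\|_1}$, and let $N_\eta=y-Hx$. By (1) and the substitution $x\mapsto x+h$, the vector $N_\eta$ satisfies (5) with $\epsilon+\eta$. The covariance and martingale conditions are linear in the law, so they hold for $N_\eta$.

The second moments are bounded, so a subsequence converges weakly as $\eta\to0$. Inequality (5) passes to the limit for bounded continuous $g$, and hence for all $g$. The covariance bound passes by Fatou's lemma. The martingale condition, tested against bounded continuous functions of the past, passes by uniform integrability.

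The shift in (5) sends $(V,U)$ to $(V+h,U)$. Thus almost every conditional law of $V$ satisfies the same inequality for all rational $h$. Its Gaussian smoothings have $\epsilon$-Lipschitz log-densities. These densities are bounded by $(\epsilon/2)^n$ and so are equicontinuous. A locally uniform limit gives $q$. ∎

The lower bound below is the variance optimality of Laplace noise [15], applied to one coordinate.

**Theorem 4:** For every system, $\epsilon_{\rm m}\ge\epsilon_{\rm w}\ge\sqrt2\,\mu$. If $T<\infty$, then also $\epsilon_{\rm w}\le\sqrt{2\|J\|}$.

**Proof:** For the lower bound, it suffices to treat finite prefixes. Use Lemma 3, and let

$$S_i=-\partial_i\ln q(V\mid U),\qquad Z_i=(JV)_i/J_{ii}=a_i\cdot N/J_{ii}.$$

Then $|S_i|\le\epsilon$, $\mathbb EZ_i^2\le1/J_{ii}$ and $\partial Z_i/\partial v_i=1$. Integration by parts gives

$$1=\mathbb E[Z_iS_i]\le\epsilon\,\mathbb E|Z_i|,\qquad 2\,\mathbb E|Z_i|=\mathbb E\big[Z_i|Z_i|S_i\big]\le\epsilon/J_{ii}.\tag{6}$$

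Hence $\epsilon^2\ge2J_{ii}$.

For the upper bound, let $\epsilon^2=2\|J\|$ and $N=HV+G$. Here $V$ has independent coordinates distributed as $L(1)$, and $G$ is an independent centered Gaussian vector with covariance $I-HH^\top/\|J\|$. Then $N$ has covariance $I$, and $y=H(x+V)+G$ is $\epsilon$-private. ∎

## IV. NOISE ANALYSIS FOR DECOUPLED SYSTEMS

**Definition 5:** A system with its budget is *decoupled* if every $D_t$ is diagonal.

All scalar systems are decoupled. So are systems with diagonal $A$ and diagonal $R_t$, and systems in which $A$ is a multiple of an orthogonal matrix and each $R_t$ is a multiple of $I$.

**Theorem 6:** For a decoupled system, $\epsilon_{\rm m}=\epsilon_{\rm w}=\sqrt2\,\mu$, and the infimum is attained.

**Proof:** Let $\epsilon=\sqrt2\mu$, and let $L_1,\dots,L_n$ be independent copies of (2). Put $J_{-1}=0$, $M(-1)=0$ and

$$s_{it}=\frac{\mu^2}{(J_t)_{ii}},\qquad M_i(t)=\mu^2\frac{L_i(s_{it})}{s_{it}},\qquad N(t)=H_tD_t^+\big(M(t)-M(t-1)\big).$$

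The times $s_{it}$ are at least $1$ and nonincreasing in $t$. By (3), $M$ is a martingale. Since $\mathbb EM_i(t)^2=(J_t)_{ii}$, its increments have covariance $D_t$. Thus $N(t)$ is a martingale difference with covariance $H_tD_t^+H_t^\top$. This matrix is an orthogonal projection, so the mechanism is within budget.

Because $H_tD_t^+D_t=H_t$, we have

$$y(t)=H_tD_t^+\big[(J_tx+M(t))-(J_{t-1}x+M(t-1))\big].$$

Let $Y_i=x_i+L_i(1)$. The $i$-th coordinate of $J_tx+M(t)$ is

$$(J_t)_{ii}\big(Y_i+L_i(s_{it})-L_i(1)\big).$$

The increments of $L_i$ after time $1$ are independent of $L_i(1)$. The whole output is therefore a processing of the $\epsilon$-private vector $Y$. Theorem 4 gives optimality. ∎

**Remark 7:** Let $A=aI$ with $|a|<1$, $R_t=rI$ and $T=\infty$. The least variance of an $\epsilon$-private martingale mechanism is

$$r=\frac2{\epsilon^2(1-a^2)},$$

whereas independent Laplace noise needs $2/(\epsilon^2(1-|a|)^2)$. The ratio is unbounded as $|a|\to1$.

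The mechanism also recovers the entropy value of [1]. Suppose that $T<\infty$ and $J=\mu^2I$. Then $H^\top y=\mu^2Y$, so the final likelihood of $x$ is proportional to $e^{-\epsilon\|x-Y\|_1}$. After normalization its entropy is $n+n\ln(2/\epsilon)$, which is the bound of [1] in the convention of (1).

When every coordinate meets the bound of Theorem 4 with equality, decoupling is also necessary.

**Theorem 8:** Let $T<\infty$ and $J_{ii}=\epsilon^2/2$ for every $i$. An $\epsilon$-private martingale mechanism within budget exists if and only if the system is decoupled.

**Proof:** **Sufficiency** is Theorem 6.

**Necessity.** Equality holds throughout (6), so

$$\partial_i\ln q(v\mid U)=-\epsilon\operatorname{sgn}(Jv)_i$$

almost everywhere. For $i\ne j$, the two mixed distributional derivatives of $\ln q$ must agree. They equal $J_{ij}$ times nonzero surface measures on the distinct hyperplanes $(Jv)_i=0$ and $(Jv)_j=0$. Hence $J=\mu^2I$. It follows that $V$ has independent Laplace coordinates and is independent of $U$.

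The martingale $M(t)=\sum_{r\le t}H_r^\top N(r)$ ends at $\mu^2V$. It has the form $J_tV+U_t$, where $U_t$ is a linear function of $U$. Therefore

$$\mathbb E\Big[\big((\mu^2I-J_t)V-U_t\big)e^{\mathrm i\lambda\cdot(J_tV+U_t)}\Big]=0 .$$

Let $\varphi(\lambda)=-\sum_i\ln(1+\lambda_i^2/\epsilon^2)$. For $\lambda$ near $0$, independence gives

$$(\mu^2I-J_t)(\nabla\varphi)(J_t\lambda)=\nabla\ln\mathbb Ee^{\mathrm i\lambda\cdot U_t}.$$

The left side is thus a gradient. Its Jacobian $(\mu^2I-J_t)\Delta J_t$, where $\Delta=(\nabla^2\varphi)(J_t\lambda)$, is symmetric, so $\Delta$ commutes with $J_t$. As $J_t$ is invertible, we can choose $\lambda$ so that the diagonal matrix $\Delta$ has distinct diagonal entries. Hence every $J_t$ is diagonal, and so is every $D_t$. ∎

**Remark 9:** It matters that the budget bounds unconditional covariances. Let $A=1$ and $T<\infty$, and suppose that a martingale mechanism has conditional variances at most $r$ almost surely. Put $F=\prod_t(1+2y(t))$, with $y$ normalized by $R_t=r$. Then $\mathbb EF=5^T$ at $x=2\sqrt r$, and $\mathbb EF^2\le5^T$ at $x=0$. Privacy gives $5^T\le e^{2\epsilon\sqrt r}5^{T/2}$, so $r\ge0.16\,T^2/\epsilon^2$. Theorem 6 needs only $r=2T/\epsilon^2$.

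## V. NOISE ANALYSIS FOR GENERAL SYSTEMS

### A. A Mechanism for Every System

Gaussian noise fails (1) because its log-density has unbounded slope. We repair this by occasionally adding a *pulse*, which imitates a change of the initial state and yet has conditional mean zero. Put $\hat a_i=a_i/\mu$, so that $|\hat a_i|\le1$.

**Lemma 10:** For every $s>0$, there is a martingale difference sequence $K$ with $\mathbb E|K(t)|^2\le2s^2$ for all $t$, which equals each of the sequences $\pm s\hat a_i$ with probability at least $1/(4n)$.

**Proof:** Choose $i$ and the sign uniformly, and let $b=\pm s\hat a_i$. Put

$$p_t=\tfrac12|\hat a_i(t)|^2,\qquad h_t=\frac{p_t}{1-\sum_{r<t}p_r}.$$

The pulse starts alive. A live pulse takes the value $b(t)$ with probability $1-h_t$. Otherwise it takes the value $-b(t)(1-h_t)/h_t$ and dies, after which it is zero.

Its conditional mean is zero. Its conditional second moment vanishes if $p_t=0$, and otherwise is at most $|b(t)|^2/h_t\le2s^2$. It survives the whole horizon with probability $1-\sum_tp_t\ge1/2$. ∎

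**Theorem 11:** For every system with $\mu<\infty$ and every horizon, there is an $\epsilon$-private martingale mechanism within budget with

$$\epsilon^2\le2\mu^2\big(\ln n+2\ln\ln(4n)+C\big).$$

**Proof:** Let

$$\eta=\frac1{\ln^2(4n)},\qquad s^2=2\ln\frac{4n}\eta,\qquad\rho^2=1+\frac{2s^2\eta}{1-\eta}.$$

Let $G$ be standard white Gaussian noise, let $K_1,K_2,\dots$ be pulses from Lemma 10, and let $\mathbb P[\ell=j]=(1-\eta)\eta^j$ for $j\ge0$. Take all of these independent, and set

$$N=(G+K_1+\dots+K_\ell)/\rho .$$

Given $\ell$, this is a sum of independent martingale difference sequences. It is therefore a martingale difference sequence itself. Since $\mathbb E\ell=\eta/(1-\eta)$, we have $\mathbb EN(t)N(t)^\top\preceq I$.

Restrict all sequences to a finite prefix. Let $\pi$ be the law of one pulse, and let $\Gamma$ be the law of their random sum. Then

$$\Gamma=(1-\eta)\delta_0+\eta\,\pi*\Gamma\ \ge\ \frac\eta{4n}\,\delta_{\pm s\hat a_i}*\Gamma .$$

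Let $p$ be the density of $\rho N$, which is $\Gamma$ convolved with the standard Gaussian density. Fix a point $y$, and put $F(u)=\ln p(y+u\hat a_i)$. The last display gives

$$F(\pm s)\le F(0)+\ln(4n/\eta)=F(0)+s^2/2 .$$

The function $F(u)+u^2|\hat a_i|^2/2$ is the logarithm of a mixture of exponentials in $u$, so it is convex. Hence

$$F(\pm s)\ge F(0)\pm sF'(0)-s^2/2 .$$

Together these give $|F'(0)|\le s$ at every $y$. The log-density of $N$ therefore has slope at most $\rho s\mu$ along each $a_i$, which proves (1) with $\epsilon=\rho s\mu$. Finally, $\rho^2s^2\le s^2+C$. ∎

**Remark 12:** With probability $1-\eta$, no pulse is used and only the Gaussian term is present. The mechanism needs $\mu$ in advance, but it needs $H_t$ only at time $t$.

### B. A Matching Lower Bound

We construct a system in which each measurement weights many coordinates equally in absolute value. The martingale condition then forces the estimation errors of these coordinates to have a Gaussian histogram, almost out to the largest one. Near that edge the logarithm of the histogram has slope about $\sqrt{2\ln n}$, whereas privacy permits slope at most $\epsilon$.

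Throughout, $n\to\infty$, $\Lambda=\ln n$ and $k=\lfloor n/\Lambda\rfloor$. All $o(1)$ terms are uniform over the law of the noise.

**Lemma 13:** For large $n$, there is a matrix $\Xi=(\xi_{ti})\in\{\pm1\}^{n\times k}$ with the following properties, where $b_i=\Xi e_i/\sqrt n$.

(i) $\|\Xi^\top\Xi/n-I\|=o(1)$, and $|b_i\cdot b_j|\le n^{-1/3}$ for $i\ne j$.

(ii) Let $\Xi'$ be $\Xi$ or $\Xi^\top$. For every vector $d$ and integer $q\ge1$, fewer than $q$ entries of $\Xi'd$ exceed $C\sqrt\Lambda\,(|d|+\|d\|_1/\sqrt q)$ in absolute value.

**Proof:** Take independent uniform signs. Property (i) holds with probability $1-o(1)$, by (4) and Hoeffding's inequality.

There are at most $n^{2q}$ submatrices with at most $q$ rows and at most $q$ columns. Apply (4) with $r=2\sqrt{q\Lambda}$. With probability $1-o(1)$, for all $q$, each of them has norm at most $C\sqrt{q\Lambda}$.

Sort the entries of $d$ by magnitude, and split them into groups of $q$. The Euclidean norms of the groups sum to at most $|d|+\|d\|_1/\sqrt q$. So any $q$ entries of $\Xi'd$ have Euclidean norm at most $\sqrt q$ times the stated threshold. This proves (ii). ∎

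Fix this matrix and a number $\theta\in(0,1/100)$. To count coordinates smoothly, let $G$ be a standard normal variable and define

$$\phi(w)=\frac1{1+e^{-\Lambda w}},\qquad f(w,Q)=\mathbb E\,\phi\big(w+\sqrt{1+\theta-Q}\;G\big),\qquad 0\le Q\le1+\theta .$$

Since $\phi'=\Lambda\phi(1-\phi)$, we have

$$0<f\le1,\qquad0\le f_w\le\Lambda f,\qquad|\partial_w^jf|\le C\Lambda^jf\ \ (j\le4),\qquad f_Q=-\tfrac12f_{ww}.\tag{7}$$

For fixed $\alpha\in(\theta,1)$, put $u_\alpha=\sqrt{2(1+\theta)(1-\alpha)\Lambda}$.

**Lemma 14:** Let $\zeta_1,\dots,\zeta_n$ be scalar martingale differences with $|\zeta_t|\le2n^{-\theta}$ and conditional variances $\omega_t$. Suppose that $Q_t=\sum_{r\le t}\omega_r$ never exceeds $1+\theta$. Put $W_i(t)=\sum_{r\le t}\xi_{ri}\zeta_r$. Then, with probability $1-o(1)$,

$$\sum_{i\le k}f\big(W_i(n)-u_\alpha,\,Q_n\big)=n^{\alpha+o(1)}.$$

**Proof:** Let $Y_t=\sum_if(W_i(t)-u_\alpha,Q_t)$. Since

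$$\tfrac12\mathbf 1_{w\ge0}\le\phi(w)\le\mathbf 1_{w\ge-1}+1/n,$$

the Gaussian tail gives $Y_0=n^{\alpha+o(1)}$. Let $\tau$ be the first $t$ with $|\ln(Y_t/Y_0)|>1$, or $n$ if there is none. By Markov's inequality, it suffices to prove $\mathbb E|\ln(Y_\tau/Y_0)|=o(1)$.

Define

$$g_i(t)=\frac{f_w(W_i(t)-u_\alpha,Q_t)}{\Lambda Y_t},\qquad\beta_t=\Lambda\sum_i\xi_{ti}\,g_i(t-1).$$

Then $\|g(t)\|_1\le1$ and $|\beta_t|\le\Lambda$. For $t<\tau$ and large $n$, we have $Y_t\ge n^\theta$. The entries of $g(t)$ are then at most $n^{-\theta}$, so $|g(t)|\le n^{-\theta/2}$.

Taylor's formula, (7) and $\xi_{ti}^2=1$ give

$$\ln\frac{Y_t}{Y_{t-1}}=\beta_t\zeta_t+\gamma_t(\zeta_t^2-\omega_t)+O\big(\beta_t^2\zeta_t^2+\Lambda^4n^{-\theta}(\zeta_t^2+\omega_t)\big),$$

where $\gamma_t$ is predictable and $|\gamma_t|\le C\Lambda^2$. The terms containing $\gamma_t$ sum to a martingale with variance at most $C\Lambda^4n^{-2\theta}$. The terms containing $\Lambda^4n^{-\theta}$ have expected sum $o(1)$. It remains to show that

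$$\mathbb E\sum_{t\le\tau}\beta_t^2\omega_t=o(1),\tag{8}$$

which controls both terms containing $\beta_t$.

Let $h=n^{-\theta/2}$, and assign time $t$ to block $j=\lfloor Q_{t-1}/h\rfloor$. There are at most $3/h$ blocks. Let $t_j$ be the first time with $Q_{t_j}\ge jh$. By Freedman's inequality and a union bound, outside an event of probability $o(1/n)$,

$$|W_i(t-1)-W_i(t_j)|\le\Lambda\sqrt h$$

for all $i$, all $j$ and all $t$ in block $j$. Then (7) gives

$$\|g(t-1)-g(t_j)\|_1\le C\Lambda^2\sqrt h .$$

For each $t_j<\tau$, apply Lemma 13(ii) to $g(t_j)$ with $q=\lceil n^\theta\rceil$. All but $n^\theta$ of the times $t\le\tau$ in block $j$ then satisfy $|\beta_t|\le C\Lambda^3n^{-\theta/4}$. Each remaining time contributes at most $4\Lambda^2n^{-2\theta}$ to the sum in (8). That sum is thus at most

$$C\Lambda^6n^{-\theta/2}+\frac3h\cdot n^\theta\cdot4\Lambda^2n^{-2\theta}=o(1).$$

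On the excluded event it is at most $2\Lambda^2$. This proves (8). ∎

**Lemma 15:** Let $Z=(Z_1,\dots,Z_n)$ be scalar martingale differences with $\mathbb EZ_t^2\le1$. Suppose that

$$\mathbb Eg(Z+sb_i)\le e^{\epsilon s}\,\mathbb Eg(Z)\tag{9}$$

for all $i\le k$, $s>0$ and measurable $g\ge0$. Then $\epsilon\ge(1-o(1))\sqrt{2\Lambda}$.

**Proof:** **Clipping.** Put $m_t=Z_t/\sqrt n$, and let $v_t$ be its conditional variance in the filtration of $Z$. Then $\sum_t\mathbb Ev_t\le1$. Let $\psi$ clip its argument to $[-\kappa,\kappa]$, and write $\psi(m_t)=d_t+\zeta_t$, where $d_t$ is the conditional mean. Since $m_t$ has conditional mean zero and $|\psi(m)-m|\le m^2/\kappa$,

$$|d_t|\le\min(\kappa,\,v_t/\kappa).$$

Now $\int_0^\infty\min(\kappa,v/\kappa)^2\,d\kappa/\kappa=v$. Hence some deterministic $\kappa\in[n^{-2\theta},n^{-\theta}]$ satisfies $\mathbb E|d|^2\le1/(\theta\Lambda)$. We fix it, and note that $\mathbb E\|d\|_1\le n^{2\theta}$.

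Put $\Delta=\theta\sqrt\Lambda$. By Markov's inequality and Lemma 13(ii), with probability $1-o(1)$:

(a) at most $n^{5\theta}$ entries of $\Xi^\top d$ exceed $\Delta$ in absolute value;

(b) at most $n^{5\theta}$ times have $|m_t|>\kappa/2$.

**Counting.** Define $Q_t$ and $W_i$ from $\zeta$ as in Lemma 14. Since $\mathbb EQ_n\le1$, the event $Q_n\le1+\theta$ has probability at least $\theta/2$. On that event, $\zeta_t$ coincides with $\zeta_t\mathbf 1\{Q_t\le1+\theta\}$. The latter sequence satisfies the hypotheses of Lemma 14, because $Q_t$ is predictable. Apply that lemma at the two levels

$$u=u_{\sqrt\theta}<u'=u_{6\theta}.$$

Divide $[0,1+\theta]$ into intervals of length at most $\Lambda^{-2}$. We obtain a number $Q^*\in[0,1+\theta]$ and a set $E\subseteq\mathbb R^n$ with $\mathbb P[Z\in E]\ge\theta/(8\Lambda^2)$. On $E$, properties (a) and (b) hold, both conclusions of Lemma 14 hold, $Q_n\le1+\theta$, and $|Q_n-Q^*|\le\Lambda^{-2}$.

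The increasing function $\chi=f(\cdot,Q^*)$ is within a constant factor of $f(\cdot,Q_n)$ on $E$, by (7). For $z\in\mathbb R^n$, define

$$X_i(z)=\sum_t\xi_{ti}\,\psi(z_t/\sqrt n),$$

so that $X_i(Z)=W_i(n)+(\Xi^\top d)_i$. By (a) and $\chi\le1$, every $z\in E$ satisfies

$$\sum_i\chi\big(X_i(z)-u+\Delta\big)\ge n^{\sqrt\theta-o(1)},\qquad\sum_i\chi\big(X_i(z)-u'-\Delta\big)\le n^{7\theta}.\tag{10}$$

**Shifting.** Let $s=u'-u+2\Delta+2$ and $u^*=u'+\Delta+1$. The shift $z\mapsto z+sb_i$ moves each argument of $\psi$ by $s/n\le\kappa/2$. By (b) and Lemma 13(i), for $z\in E$,

$$\big|X_j(z+sb_i)-X_j(z)-s\mathbf 1_{i=j}\big|\le s\big(n^{-1/3}+n^{5\theta-1}\big)\le1.\tag{11}$$

Define

$$F_i(z)=\chi\big(X_i(z)-u^*\big)\;\mathbf 1\Big\{\sum_j\chi\big(X_j(z)-u^*\big)\le1+n^{7\theta}\Big\}.$$

Then $\sum_iF_i\le1+n^{7\theta}$ everywhere. For $z\in E$, (10) and (11) show that the indicator equals $1$ at $z+sb_i$, and that

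$$F_i(z+sb_i)\ge\chi\big(X_i(z)-u+\Delta\big).$$

Apply (9) to each $F_i$ and sum over $i$. This gives

$$\frac\theta{8\Lambda^2}\,n^{\sqrt\theta-o(1)}\le e^{\epsilon s}\big(1+n^{7\theta}\big).$$

Thus $\epsilon s\ge(\sqrt\theta-7\theta-o(1))\Lambda$. On the other hand, $s=\big(\sqrt{\theta/2}+O(\theta)+o(1)\big)\sqrt\Lambda$. Therefore

$$\epsilon\ge\big(1-C\sqrt\theta-o(1)\big)\sqrt{2\Lambda}.$$

The matrix $\Xi$ does not depend on $\theta$, so $\theta$ may be taken arbitrarily small. ∎

**Theorem 16:** There are nilpotent $n\times n$ matrices $A$ and constant budgets $R_t=R$ such that, for every horizon $T\ge n$,

$$\epsilon_{\rm w}^2=(2+o(1))\mu^2,\qquad\epsilon_{\rm m}^2=(2+o(1))\mu^2\ln n .$$

Consequently, over all $n$-dimensional systems, horizons and budgets with $\mu<\infty$,

$$\sup\,(\epsilon_{\rm m}/\epsilon_{\rm w})^2=(1+o(1))\ln n .$$

**Proof:** Let the columns of $\Omega\in\mathbb R^{n\times n}$ be $b_1,\dots,b_k$, followed by an orthonormal basis of their orthogonal complement. By Lemma 13(i), $\|\Omega^\top\Omega-I\|=o(1)$. Let $\Pi$ be the shift with $e_t^\top\Pi=e_{t+1}^\top$ for $t<n$ and $e_n^\top\Pi=0$. Set

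$$A=\Omega^{-1}\Pi\Omega,\qquad c^\top=e_1^\top\Omega,\qquad R=(cc^\top+n^{-2}I)^{-1}.$$

Then $A^n=0$ and $\|A^t\|\le1+o(1)$. For $t<n$, the vector $c^\top A^t$ is row $t+1$ of $\Omega$. Hence $J=\Omega^\top\Omega+O(1/n)$ in operator norm, and both $\mu^2$ and $\|J\|$ equal $1+o(1)$. No noise is needed from time $n$ on, so Theorem 4 gives the value of $\epsilon_{\rm w}$.

Now take an $\epsilon$-private martingale mechanism within budget, and apply Lemma 3 to its first $n$ outputs. The variables

$$Z_{t+1}=c^\top R^{1/2}N(t),\qquad 0\le t<n,$$

are martingale differences with second moments at most $c^\top Rc\le1$. For $i\le k$, replacing $N$ by $N+sHe_i$ replaces $Z$ by $Z+sb_i$. Thus (5) implies (9), and Lemma 15 gives $\epsilon^2\ge(2-o(1))\ln n$. Theorem 11 gives the matching upper bound.

For an arbitrary system, Theorems 4 and 11 give $(\epsilon_{\rm m}/\epsilon_{\rm w})^2\le\ln n+2\ln\ln(4n)+C$. ∎

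## VI. CONCLUSION

We studied the conditional mean-zero requirement of [1], for pure $\ell_1$-privacy of the initial state under bounds on the unconditional noise covariances. For decoupled systems, it costs nothing beyond uncorrelatedness, and the exact threshold is $\epsilon^2=2\mu^2$. For general systems, Gaussian noise with rare pulses attains $(2+o(1))\mu^2\ln n$ over any horizon. No martingale mechanism does better in the worst case, even on systems where uncorrelated noise needs no logarithmic factor. For an individual coupled system, our results place the threshold between these two values, and its exact location remains open.

## REFERENCES

[1] Y. Wang, Z. Huang, S. Mitra and G. E. Dullerud, "Entropy-minimizing mechanism for differential privacy of discrete-time linear feedback systems," *IEEE Conference on Decision and Control*, 2014.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *Theory of Cryptography Conference*, 2006.

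[3] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe and C. Palamidessi, "Broadening the scope of differential privacy using metrics," *Privacy Enhancing Technologies Symposium*, 2013.

[4] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Transactions on Automatic Control*, 2014.

[5] Z. Huang, Y. Wang, S. Mitra and G. E. Dullerud, "On the cost of differential privacy in distributed control systems," *HiCoNS*, 2014.

[6] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[7] Y. Kawano and M. Cao, "Design of privacy-preserving dynamic controllers," *IEEE Transactions on Automatic Control*, 2020.

[8] L. Wang, I. R. Manchester, J. Trumpf and G. Shi, "Initial-value privacy of linear dynamical systems," arXiv:2008.10193, 2020.

[9] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," arXiv:1808.09565, 2018.

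[10] Z. Ren, L. Wang, D. Yuan and G. Shi, "Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems," arXiv:2601.14725, 2026.

[11] F. Koufogiannis, S. Han and G. J. Pappas, "Gradual release of sensitive data under differential privacy," arXiv:1504.00429, 2015.

[12] J. Whitehouse, A. Ramdas, Z. S. Wu and R. Rogers, "Brownian noise reduction: Maximizing privacy subject to accuracy constraints," *NeurIPS*, 2022.

[13] Y. Lin, E. Wang, Y.-A. Ma and Y.-X. Wang, "Purifying approximate differential privacy with randomized post-processing," 2025.

[14] Z. Zou, "Pure differentially private query release via Laplace input smoothing," arXiv:2611.04721, 2026.

[15] F. Koufogiannis, S. Han and G. J. Pappas, "Optimality of the Laplace mechanism in differential privacy," arXiv:1504.00065, 2015.

[16] R. Mansuy and M. Yor, "Harnesses, Lévy bridges and Monsieur Jourdain," *Stochastic Processes and their Applications*, 2005.

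[17] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.

[18] R. Vershynin, *High-Dimensional Probability*, 1st ed., Cambridge University Press, 2018.
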